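\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{\bf The Extremal Volumes of Acceptance Regions Across Effect Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a binary outcome and two strata, Ding and VanderWeele found numerically that the acceptance region of a homogeneity test grows as one passes from the risk difference to the risk ratio to the odds ratio. We study the large-sample volume of this region over all smooth, monotone effect measures that change sign when the arms are exchanged. For two strata and any relative cell sizes, we find the exact supremum, and a lower bound within a factor of about $2.43$ of it. The supremum is governed by the Student $t_2$ link, which becomes the unique best scale in the limit where one cell is much smaller than the others. We then let the number $K$ of strata grow, after taking the large-sample limit. With equal cell sizes, the smallest and largest possible volumes have exact orders $K^{-1/3}$ and $K^{1/2}2^{K/2}$ relative to the odds ratio, while the risk difference and risk ratio have order $K^{-1/6}$. Finally, for every treatment allocation common to the strata, the two-stratum ordering fails for large $K$. With equal arms the risk ratio falls below the risk difference, and with unequal arms it exceeds the odds ratio by an exponential factor.
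\end{abstract}

\section{Introduction}

An analyst who pools studies with a binary outcome must choose an effect scale, and homogeneity tests often inform the choice. In surveys of meta-analyses, these tests reject more frequently for the risk difference than for the ratio measures \citep{engels,deeks}. \citet{poole} cautioned that this may reflect power. \citet{dv} then gave a geometric account for two strata. They compared the volumes of the homogeneity spaces and, to connect the geometry with rejection rates, computed the volumes of the Wald acceptance regions by Monte Carlo. With $10{,}000$ subjects per cell, the volumes for the risk ratio and odds ratio were $1.092$ and $1.134$ times that for the risk difference. \citet{wang} observed that volume comparisons depend on the coordinates in which the parameters are taken to be uniform. Other work examines power for particular measures \citep{greenland,kh}. We know of no bound on acceptance volumes that covers general effect measures, and of no comparison of them beyond two strata, although most meta-analyses have more.

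We keep the criterion of \citet{dv} and ask how far their comparison can be taken. There are three results, all for the large-sample limit and the class of measures defined in Section \ref{sec:notation}. First, for two strata we find the least upper bound on the acceptance volume, together with a lower bound that applies to every valid test. With equal cell sizes, the factor $1.134$ can be raised above $2.1$, but no measure beats another by a factor of $2.44$. Second, for many strata and equal cell sizes we find the exact orders of the smallest and largest volumes. The odds ratio is only polynomially above the smallest and is exponentially below the largest. The risk difference is not the smallest, even up to a constant. Third, for many strata with a common allocation, the risk ratio does not lie between the other two measures.

Section \ref{sec:notation} sets up the problem and reduces it to an integral along the contours of the measure. Sections \ref{sec:two} and \ref{sec:many} give the bounds for two and for many strata. Section \ref{sec:three} compares the three classical measures, and Section \ref{sec:disc} discusses the scope of the results. The proofs are in the Appendix.

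\section{Notation, Definitions, and the Limiting Volume}\label{sec:notation}

There are $K\ge2$ strata and two arms. Let $p_{ke}$ be the risk in stratum $k$ and arm $e=0,1$. Write $z_k=(x_k,y_k)=(p_{k0},p_{k1})$ and $\sigma(p)=\sqrt{p(1-p)}$. An \emph{effect measure} is a smooth function $m$ on $(0,1)^2$ with
$$
m_x<0<m_y,\qquad m(y,x)=-m(x,y),
$$
where subscripts denote partial derivatives. It is \emph{regular} if, for some constant $M$,
$$
m_y(x,y')\ge m_y(x,y)/M\quad\text{whenever } |y'-y|\le y(1-y)/2 .
$$
A smooth link $g$ with $g'>0$ gives the \emph{link measure} $m_g=g(y)-g(x)$. The identity, log and logit links give regular measures, denoted by $\RD$, $\RR$ and $\OR$. The homogeneity space of $m$ is $S=\{m(z_1)=\cdots=m(z_K)\}\subset(0,1)^{2K}$.

The cells have independent binomial counts with sample sizes $n_{ke}=n/\lambda_{ke}^2$. The \emph{design} $\lambda=(\lambda_{ke})$ is fixed and positive, and $n\to\infty$; rounding the $n_{ke}$ affects none of the limits. The delta-method variance in stratum $k$ is $s_k^2/n$, where
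$$
s_k^2=\lambda_{k0}^2\sigma(x_k)^2m_x(z_k)^2+\lambda_{k1}^2\sigma(y_k)^2m_y(z_k)^2 .
$$
For $0<\alpha<1$, let $C_\alpha$ be the upper $\alpha$ quantile of $\chi^2_{K-1}$. The Wald test, which is the $Q$ test of \citet{cochran}, accepts when the sample proportions lie in
$$
R_n(m)=\Big\{(z_1,\ldots,z_K):\ n\min_\theta\sum_k\{m(z_k)-\theta\}^2/s_k^2\le C_\alpha\Big\}.
$$
For $K=2$ and the three classical measures, these are the regions of \citet{dv}.

Each contour $\Gamma_\theta=\{m=\theta\}$ is an increasing curve in the unit square; see \citet{kenah} for such diagrams. Give it the measure $\dd\mu_\theta=\dd x/m_y=\dd y/|m_x|$, and give $S$ the measure $\dd\nu=\dd\theta\prod_k\dd\mu_\theta(z_k)$. The \emph{limiting volume} of $m$ is
\begin{equation}\label{eq:W}
W_K(m)=\int_S\Big(\sum_k s_k^{-2}\Big)^{1/2}\prod_k s_k\dd\nu .
\end{equation}

\begin{theorem}\label{thm:limit}
Fix $K$ and the design. Let $v_\alpha$ be the volume of a ball of radius $C_\alpha^{1/2}$ in $\mathbb R^{K-1}$.
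\begin{enumerate}
\item[(a)] If $m$ is regular, then $n^{(K-1)/2}\Vol\{R_n(m)\}\to v_\alpha W_K(m)$.
\item[(b)] Let $m$ be any effect measure. Take any sequence of tests whose rejection probability has limit superior at most $\alpha$ at each point of $S$. The proportion $q_n$ of all possible tables that they accept satisfies $\liminf n^{(K-1)/2}q_n\ge v_\alpha W_K(m)$.
\end{enumerate}
\end{theorem}

The methods behind this theorem are standard, and part (b) adapts an argument of \citet{pratt}. By part (b), our lower bounds on $W_K$ apply to all valid tests.

\section{Volumes of the Acceptance Regions for Two Strata}\label{sec:two}

The link that governs the upper bounds is
$$
\tau(p)=-\sigma'(p)=\frac{2p-1}{2\sqrt{p(1-p)}}=\sinh\Big(\frac12\logit p\Big).
$$
The function $\sqrt2\,\tau$ is the quantile function of Student's $t_2$ distribution \citep{jones}, so $\tau$ is one of the robit links of \citet{liu}. The measure $m_\tau$ is regular.

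Let $(X,Y)$ be uniform on the unit square. Put $\Theta=m(X,Y)$ and $D=\tau(Y)-\tau(X)$, and let $(\Theta',D')$ be an independent copy. Define
$$
\gamma=\tfrac12\E|D-D'|\approx1.217,\qquad
\Delta(m)=\E\big\{|D-D'|\,;\ (\Theta-\Theta')(D-D')<0\big\}.
$$
Thus $\Delta(m)$ is a penalty for ranking two strata differently from $m_\tau$.

\begin{theorem}\label{thm:two}
Let $K=2$, and let $\bar\lambda$ and $\lambda_{\max}$ be the mean and maximum of the four $\lambda_{ke}$. For every design and every effect measure,
$$
\max\Big[\frac{\bar\lambda}{2},\ \frac{\lambda_{\max}}{4}\{\gamma-\Delta(m)\}\Big]\le W_2(m)<\bar\lambda\{\gamma-\Delta(m)\}.
$$
For every design, $\sup_mW_2(m)=\gamma\bar\lambda$, and regular link measures approach this supremum.
\end{theorem}

The ratio of the limiting volumes of any two measures is therefore below $2\gamma\approx2.43$, in every design. When all $\lambda_{ke}=1$, we show that $W_2(\RD)\le(14/45)^{1/2}<0.558$. In that design the risk difference is within $12\%$ of the lower bound, and some links have more than $2.1$ times its limiting volume.

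In a gene-environment study with two rare exposures, the doubly exposed cell is much smaller than the others. Then $\lambda_{\max}/4$ is close to $\bar\lambda$, and in the limit the two sides of Theorem \ref{thm:two} meet.

\begin{corollary}\label{cor:rare}
As the ratios of one cell size to the other three tend to zero, $W_2(m)/\bar\lambda\to\gamma-\Delta(m)$. The limit takes its maximum value $\gamma$ if and only if $m$ is a strictly increasing function of $m_\tau$. Its values for four links are
$$
\begin{pmatrix}
\RD&\RR&\OR&m_\tau\\[3pt]
\dfrac{11\pi}{32}&\dfrac{\pi\log2}{2}&\dfrac4\pi\displaystyle\int_0^\infty\frac{u^3\dd u}{\sinh^3u\,\cosh u}&\gamma\\[10pt]
1.080&1.089&1.204&1.217
\end{pmatrix}.
$$
\end{corollary}

The last two decimals come from numerical integration. In this limit the odds ratio is not optimal, but it can be improved by only about one percent.

\section{Volumes of the Acceptance Regions for Many Strata}\label{sec:many}

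Write $a_K\asymp b_K$ if $a_K/b_K$ stays between two positive constants for all large $K$. Put $\ell=\sqrt2\,\pi/8$. Let $\Lambda(q)$ be the expectation of $D$ over its upper tail of probability $q$, that is, $\Lambda(q)=\E(D;D>d)$ when $\pr(D>d)=q$.

\begin{theorem}\label{thm:many}
Suppose that all $\lambda_{ke}=1$.
\begin{enumerate}
\item[(a)] There are absolute constants $c>0$ and $K_0$ such that every effect measure satisfies
$$
W_K(m)\ge c\,K^{-1/3}\ell^K\qquad(K\ge K_0).
$$
\item[(b)] One regular measure attains this order. Let
$$
\xi=\sqrt{y(1-x)}+\sqrt{x(1-y)},\qquad \eta=\sqrt{y(1-x)}-\sqrt{x(1-y)} .
$$
For a sufficiently large constant $\kappa$, the function $m_*=\eta(\xi^2+\kappa^2\eta^2)^2$ is a regular effect measure with $W_K(m_*)\asymp K^{-1/3}\ell^K$.
\item[(c)] For every $K\ge2$,
$$
\sup_mW_K(m)=K\int_0^1\Lambda(q)^{K-1}\dd q ,
$$
and regular link measures approach this supremum. Its order is $K^{1/2}2^{K/2}\ell^K$.
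\end{enumerate}
\end{theorem}

The base $\ell$ is a weighted length of the line of no effect, which is a contour of every measure. With many strata, only contours whose length is within a fraction of order $1/K$ of the longest make a substantial contribution. The measure $m_*$ sheds that much length by bending its contours at the two corners of the square, over a distance of order $K^{-1/3}$ on the arcsine scale. Part (a) shows that no measure can do substantially better.

\section{Heterogeneity Comparison of the Three Classical Measures}\label{sec:three}

Suppose that the strata have the same size and each assigns a fixed fraction $\omega\in(0,1)$ to arm $1$. With $\bar\omega=1-\omega$, we may take $\lambda_{k0}^2=2\omega$ and $\lambda_{k1}^2=2\bar\omega$.

\begin{theorem}\label{thm:three}
For this design, $W_K(\RD)\asymp K^{-1/6}\ell^K$ and $W_K(\OR)\asymp\ell^K$.
\begin{enumerate}
\item[(a)] If $\omega=1/2$, then $W_K(\RR)/W_K(\RD)\to(27/32)^{1/6}\approx0.972$. Hence, for all large $K$,
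$$
W_K(\RR)<W_K(\RD)<W_K(\OR).
$$
\item[(b)] If $\omega\ne1/2$, then there is $c>0$ such that, for all large $K$, we have $W_K(\RR)/W_K(\OR)\ge e^{cK}$ and
$$
W_K(\RD)<W_K(\OR)<W_K(\RR).
$$
\end{enumerate}
\end{theorem}

The advantage of the odds ratio over the risk difference thus persists, and grows like $K^{1/6}$. The full ordering found by \citet{dv} persists for no value of $\omega$.

\section{Discussion}\label{sec:disc}

With two strata, a change of scale alters the limiting volume by a bounded factor. With many strata it can alter it exponentially, and the ranking of the classical measures depends on how subjects were allocated. The allocation is chosen by the investigator, so this supports the warning of \citet{poole} against reading rejection rates as evidence about the effects themselves.

The results have limitations. They concern uniform weight on the risks, so the criticism of \citet{wang} applies to them. The sample sizes tend to infinity before $K$ does, and we give no explicit thresholds for $K$; the reversal in Theorem \ref{thm:three}(a) is small and may need very many strata. The links used to approach the suprema are smoothed staircases, which establish sharpness but are not proposed for practice. Finally, we have not found the best constant in the bound $W_2\ge\bar\lambda/2$. It lies between $0.5$ and $0.558$.

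\clearpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Two Lemmas}

A \emph{chart} $\cC$ is a set of $K-1$ cells from distinct strata. Call the risks in these cells dependent, and the other $K+1$ risks free. By monotonicity, a point of $S$ is determined by its free risks. Put
$$
a_\cC=\prod_{(k,e)\in\cC}\lambda_{ke}\,\sigma(p_{ke})\Big|\frac{\partial m(z_k)}{\partial p_{ke}}\Big| .
$$
The square of the integrand in (\ref{eq:W}) is $\sum_k\prod_{j\ne k}s_j^2=\sum_\cC a_\cC^2$. We have $\dd\theta\dd\mu_\theta=\dd x\dd y$, $m_y\dd\mu_\theta=\dd x$ and $|m_x|\dd\mu_\theta=\dd y$. So, for a Borel set $S'\subset S$,
\begin{equation}\label{eq:chart}
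\int_{S'}a_\cC\dd\nu=\int\prod_{(k,e)\in\cC}\lambda_{ke}\,\sigma(p_{ke})\dd(\text{free risks}),
\end{equation}
where the integral on the right is over the projection of $S'$. These integrals are finite and every $a_\cC$ is positive. Therefore
\begin{equation}\label{eq:WU}
W_K(m)=\int_S\Big(\sum_\cC a_\cC^2\Big)^{1/2}\dd\nu<\int_S\sum_\cC a_\cC\dd\nu=:U_K(m).
\end{equation}

\begin{lemma}\label{lem:U}
Let $A(\theta)=\int_{\Gamma_\theta}\sigma(x)\dd y$ and $B(\theta)=\int_{\Gamma_\theta}\sigma(y)\dd x$. Then
$$
U_K(m)=\sum_k\E\prod_{j\ne k}\{\lambda_{j0}A(\Theta)+\lambda_{j1}B(\Theta)\},\qquad A(\theta)+B(\theta)=\E(D;\Theta>\theta).
$$
\end{lemma}

\begin{proof}
For the first identity, group the charts in (\ref{eq:chart}) by the stratum $k$ that they omit. For the second, fix $x$. If $m(x,y^*)=\theta$ has a root, then $\int_0^1\tau(y)1\{m(x,y)>\theta\}\dd y=\sigma(y^*)$. Otherwise the indicator is constant and the integral is zero. Hence $B(\theta)=\E\{\tau(Y);\Theta>\theta\}$. In the same way, $A(\theta)=-\E\{\tau(X);\Theta>\theta\}$.
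\end{proof}

The next lemma uses the classical fact that a fine staircase turns a Euclidean length into a sum of projections. Here one link must produce the staircase in all $2K$ coordinates at once.

\begin{lemma}\label{lem:stair}
There are regular link measures $m_{g_N}$ such that $\liminf_{N\to\infty}W_K(m_{g_N})\ge U_K(m_\tau)$ for every $K$ and every design.
\end{lemma}

\begin{proof}
For $N\ge3$ and $1\le i\le N$, let $I_i=[(i-1)/N+N^{-2},\,i/N-N^{-2}]$. Choose $t_i\in\tau(I_i)$ linearly independent over the rationals. Then $t_a+t_b=t_c+t_d$ only if $\{a,b\}=\{c,d\}$. Choose $0<\epsilon<1/N$ so that $4\epsilon$ is below every nonzero $|t_a+t_b-t_c-t_d|$. Let $g_N$ be smooth on $[0,1]$, with positive derivative there and $|g_N-t_i|<\epsilon$ on $I_i$. Then $m_{g_N}$ is regular. By monotonicity, $g_N\to\tau$ locally uniformly on $(0,1)$, and $g_N^{-1}\to\tau^{-1}$ locally uniformly on $\mathbb R$.

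Let $S_\cC$ be the part of the homogeneity space of $m_{g_N}$ on which the free risks of $\cC$ lie in $K+1$ different intervals $I_i$. A dependent risk $p$ satisfies $g_N(p)+g_N(p_b)=g_N(p_c)+g_N(p_d)$, where $p_b\in I_b$, $p_c\in I_c$ and $p_d\in I_d$ are three free risks. If $p$ belonged to some $I_a$, we would have $b\in\{c,d\}$, which is false. So on $S_\cC$ the risks in $\bigcup_iI_i$ are exactly the free ones. The sets $S_\cC$ are therefore disjoint, and
$$
W_K(m_{g_N})\ge\sum_\cC\int_{S_\cC}a_\cC\dd\nu .
$$
Apply (\ref{eq:chart}). The free risks lie in different intervals on a set whose volume tends to one. For fixed free risks, the dependent risks exist for large $N$ and converge to those given by $\tau$. By bounded convergence, the sum tends to $U_K(m_\tau)$.
\end{proof}

\section{Computing the Limiting Volume}

\begin{proof}[Proof of Theorem \ref{thm:limit}(a)]
First, let $\chi$ be continuous with compact support in the open cube. Use the coordinates $x_k$ and $\theta_k=m(z_k)$, and write $\theta_k=\theta_1+\delta_k/\sqrt n$, with $\delta_1=0$. The $\delta_k$ are bounded on $R_n\cap\operatorname{supp}\chi$. The test statistic converges to $\min_\theta\sum_k(\delta_k-\theta)^2/s_k^2$, with $s_k$ evaluated on $S$. This is the quadratic form in $(\delta_2,\ldots,\delta_K)$ with matrix $\Sigma^{-1}$, where
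\begin{equation}\label{eq:gram}
\Sigma=\operatorname{diag}(s_2^2,\ldots,s_K^2)+s_1^2\mathbf1\mathbf1^\top,\qquad \det\Sigma=\prod_ks_k^2\sum_ks_k^{-2}.
\end{equation}
Dominated convergence gives $n^{(K-1)/2}\int_{R_n}\chi\to v_\alpha\int_S\chi\,(\det\Sigma)^{1/2}\dd\nu$.

Second, we bound the part of $R_n$ near the boundary. For $0<\epsilon\le1$, let
$$
T_\theta=\big\{(x,y):|m-\theta|\le\epsilon\max\{|m_x|\sigma(x),\,m_y\sigma(y)\}\big\}.
$$
Fix $x$, and consider the $y$ with $|m-\theta|\le\epsilon m_y\sigma(y)$. Those with $\sigma(y)\le2M\epsilon$ have measure $O(\epsilon^2)$. For the others, $M\epsilon\sigma(y)<y(1-y)/2$. Regularity then shows that the unique root $y^*$ of $m(x,y^*)=\theta$ exists and satisfies $|y-y^*|\le M\epsilon\sigma(y)$. By antisymmetry the same argument applies with $x$ and $y$ exchanged. Thus, uniformly in $\theta$, the set $T_\theta$ has area at most $C\epsilon$, and its part outside $[\delta,1-\delta]^2$ has area at most $C\epsilon(\sqrt\delta+\epsilon)$.

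On $R_n$ we have $n(\theta_j-\theta_k)^2\le C_\alpha(s_j^2+s_k^2)$. If $k$ minimizes $s_k$, every other $z_j$ therefore lies in $T_{\theta_k}$ with $\epsilon=C/\sqrt n$. Integrating over these $z_j$ first, and summing over $k$, gives
$$
n^{(K-1)/2}\Vol\big(R_n\setminus[\delta,1-\delta]^{2K}\big)\le C(\sqrt\delta+n^{-1/2}).
$$
Take $0\le\chi\le1$ with $\chi=1$ on $[\delta,1-\delta]^{2K}$, and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}(b)]
Use the coordinates $u_{ke}=2\lambda_{ke}^{-1}\arcsin\sqrt{p_{ke}}$, in which the Fisher information is $n$ times the identity. Uniform risks have density $\rho=\prod\lambda_{ke}\sigma(p_{ke})$. The gradients of $\theta_k-\theta_1$, $k\ge2$, have Gram matrix (\ref{eq:gram}). By the coarea formula, $W_K=\int_S\rho\dd S$, where $\dd S$ is surface measure in the $u$ coordinates.

Let $\psi_n$ be the indicator of acceptance. Uniform risks make all tables equally likely, so $q_n=\int\E_u(\psi_n)\rho\dd u$. Restrict this integral to the normal tube of radius $T/\sqrt n$ around a compact set $S'\subset S$. Then
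$$
n^{(K-1)/2}q_n\ge\{1+o(1)\}\int_{S'}\E_u(\psi_n\mathcal L_n)\,\rho\dd S .
$$
Here $\mathcal L_n$ is the likelihood ratio of $u+t/\sqrt n$ to $u$, integrated over normal vectors with $|t|\le T$. By Taylor expansion and the central limit theorem, $\mathcal L_n$ converges in distribution to $\mathcal L^T=\int_{|t|\le T}\exp(t^\top Z-|t|^2/2)\dd t$, where $Z$ has the standard normal density $\phi$ on $\mathbb R^{K-1}$.

Let $b$ be the value of $1/\phi$ on the sphere of radius $C_\alpha^{1/2}$. Since $\psi_n\mathcal L_n\ge b\psi_n-(b-\mathcal L_n)_+$,
$$
\liminf_n\E_u(\psi_n\mathcal L_n)\ge b(1-\alpha)-\E(b-\mathcal L^T)_+ .
$$
As $T\to\infty$, $\mathcal L^T$ increases to $1/\phi(Z)$, and $\E\{b-1/\phi(Z)\}_+=b(1-\alpha)-v_\alpha$. Apply Fatou's lemma, let $T\to\infty$, and let $S'$ increase to $S$.
\end{proof}

\section{Bounding $W_2$}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Antisymmetry gives $A(\theta)=B(-\theta)$ and makes $\Theta$ symmetric, so $\E A(\Theta)=\E B(\Theta)$. Since $\E D=0$ and $\Theta$ has no atoms, Lemma \ref{lem:U} gives
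\begin{equation}\label{eq:EB}
4\E B(\Theta)=2\E(D;\Theta>\Theta')=\E(D-D';\Theta>\Theta')=\gamma-\Delta(m).
\end{equation}
For $K=2$ a chart is a single cell $(k,e)$, and $\int_S a_\cC\dd\nu=\lambda_{ke}\{\gamma-\Delta(m)\}/4$. By (\ref{eq:WU}), $W_2$ is at least the largest of these four numbers and less than their sum. Since $\Delta(m_\tau)=0$, Lemma \ref{lem:stair} gives the supremum.

It remains to prove $W_2\ge\bar\lambda/2$. By (\ref{eq:WU}), $W_2$ is convex and homogeneous of degree one in $\lambda$. It is unchanged when the strata are exchanged, and when the arms are exchanged in both strata. Averaging over these symmetries reduces the claim to the case where all $\lambda_{ke}=1$. With $H=m(z_1)-m(z_2)$ and the risks indexed by $i$, we then have
$$
W_2=\int_S\Big\{\sum_i\sigma(p_i)^2(\partial_iH)^2\Big\}^{1/2}\dd\nu .
$$
We compare this with a Gaussian surface area, a device used for product measures by \citet{barthe}. Put $p_i=\Phi(\zeta_i)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The Gaussian isoperimetric inequality \citep{borell,st} says that a smoothly bounded set of Gaussian measure $1/2$ has Gaussian surface area at least $\phi(0)$. Applied to $\{H>0\}$, it gives
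$$
\int_S\Big\{\sum_i\phi(\zeta_i)^2(\partial_iH)^2\Big\}^{1/2}\dd\nu\ge\phi(0).
$$
Comparing a centered square with its circumscribed disc gives $\{2\Phi(\zeta)-1\}^2\le1-e^{-\zeta^2}$. Equivalently, $\sigma\{\Phi(\zeta)\}\ge\phi(\zeta)/\{2\phi(0)\}$. Hence $W_2\ge1/2$.
\end{proof}

For $\RD$, each risk has marginal density $1/2+p(1-p)$ under $\nu$. Thus $\nu(S)=2/3$ and $\int\sum_i\sigma(p_i)^2\dd\nu=7/15$. When all $\lambda_{ke}=1$, the Cauchy--Schwarz inequality gives $W_2(\RD)\le(14/45)^{1/2}$.

\begin{proof}[Proof of Corollary \ref{cor:rare}]
The limit follows from Theorem \ref{thm:two}. The pairs of points that $m$ and $m_\tau$ rank in opposite orders form an open set, which is empty exactly when $\Delta(m)=0$. Neither function has a critical point, so a pair tied by only one of them can be perturbed into this set. Hence $\Delta(m)=0$ exactly when the two functions induce the same ordering.

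By (\ref{eq:EB}), the limit is $4\int\sigma(p)\dd\nu$, where $p$ is any one risk. Its marginal density is $1/2+p(1-p)$ for $\RD$ and $1/4-(\log p)/2$ for $\RR$, which gives the first two values. For $\OR$, $\logit p$ is a sum of three independent logistic variables, each with characteristic function $\pi u/\sinh\pi u$. The third value follows from $2\sigma(p)=\int_{\mathbb R}e^{iu\logit p}/\cosh(\pi u)\dd u$.
\end{proof}

The variable $\tau(X)$ has density $(1+t^2)^{-3/2}/2$ and characteristic function $|u|\mathsf K_1(|u|)$, where $\mathsf K_1$ is the modified Bessel function. The numerical value of $\gamma$ comes from
$$
\gamma=\frac1\pi\int_0^\infty\frac{1-u^4\mathsf K_1(u)^4}{u^2}\dd u .
$$

\section{Computing the Extremes of $W_K$}

When the strata have the same design, $s_k=s(z_k)$ for a single function $s$. Define the weighted length $L(\theta)=\int_{\Gamma_\theta}s\dd\mu_\theta$. Comparing $(\sum s_k^{-2})^{1/2}$ with $\sum s_k^{-1}$ in (\ref{eq:W}) gives
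\begin{equation}\label{eq:sand}
\sqrt K\,\E\{L(\Theta)^{K-1}\}\le W_K(m)\le K\,\E\{L(\Theta)^{K-1}\}.
\end{equation}

For the rest of this section all $\lambda_{ke}=1$. Set $x=\sin^2\{(t-h)/2\}$ and $y=\sin^2\{(t+h)/2\}$. The square becomes $\{0<t<\pi,\ |h|<d(t)\}$, where $d(t)=\min(t,\pi-t)$. The conditions on an effect measure become $|m_t|<m_h$ and oddness in $h$. Along a contour $h=h(t)$, with $w=\sin^2t-\sin^2h=4\sigma(x)\sigma(y)$, we have
\begin{equation}\label{eq:th}
s^2=\frac{m_t^2+m_h^2}{2},\qquad \dd\mu_\theta=\frac{w\dd t}{2m_h},\qquad s\dd\mu_\theta=\frac{w\sqrt{1+h'^2}}{\sqrt8}\dd t .
\end{equation}
In particular, $L(0)=\pi/(2\sqrt8)=\ell$.

\begin{proof}[Proof of Theorem \ref{thm:many}(a)]
First, we reduce the problem to one contour. For $\theta\ge0$, let
$$
h_\theta(t)=\sup\{h\in[0,d(t)):m(t,h)\le\theta\}.
$$
This is the contour, continued along the boundary of the square. It is $1$-Lipschitz in $t$, because $|m_t|<m_h$ and $d$ is $1$-Lipschitz. As $\theta$ grows, it rises continuously from $0$ to $d$. We can therefore choose $\theta^*$ such that $\eta(t)=\sin h_{\theta^*}(t)$ satisfies $\int_0^\pi\eta^2\dd t=1/K$. Put $w_*=\sin^2t-\eta^2$.

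Inside the square, $\partial_\theta h_\theta=1/m_h$. The integrand of (\ref{eq:W}) increases with each $s_k$, and $s\ge m_h/\sqrt2$. By (\ref{eq:th}),
$$
W_K\ge\sqrt2\;8^{-K/2}\int\prod_kw_*(t_k)\Big[\int_0^{\theta^*}\Big\{\sum_k\big(\partial_\theta h_\theta(t_k)\big)^2\Big\}^{1/2}\dd\theta\Big]\dd t_1\cdots\dd t_K .
$$
Here we kept only the points with every $w_*(t_k)>0$, and used $w\ge w_*$ for $0\le\theta\le\theta^*$. The bracket is the length of a path in $\mathbb R^K$ from the origin to $(h_{\theta^*}(t_k))_k$. It is at least $\sqrt V$, where $V=\sum_k\eta(t_k)^2$. Since $\int w_*=\pi/2-1/K$,
\begin{equation}\label{eq:path}
W_K\ge\sqrt2\,\Big(1-\frac{2}{\pi K}\Big)^K\ell^K\,\E\sqrt V\ge c\,\ell^K\,\E\sqrt V,
\end{equation}
where the $t_k$ are independent with density proportional to $w_*$.

Second, we bound $\E V$. Let $r=K^{-1/3}$, and let $\eta$ attain its maximum $H$ at $t_0$. By reflection, assume that $t_0\le\pi/2$. The function $\eta$ is $1$-Lipschitz and vanishes at both ends. Thus $t_0\ge H$ and $2H^3/3\le\int\eta^2=r^3$. We claim that
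\begin{equation}\label{eq:r5}
\int_0^\pi\eta^2w_*\dd t\ge c\,r^5 .
\end{equation}
Suppose that $H\le r/2$. The set $\{\sin t<r\}$ has length at most $\pi r$, so it contributes at most $\pi r^3/4$ to $\int\eta^2$. Elsewhere $w_*\ge3r^2/4$, and (\ref{eq:r5}) follows. Suppose instead that $H>r/2$. On $[t_0+H/4,\,t_0+H/2]$ we have $H/2\le\eta\le H$. We also have $\sin t\ge9H/8$ there, once $K$ exceeds an absolute constant. This interval contributes at least $cH^5$, which again gives (\ref{eq:r5}).

It follows that $\E V\ge cKr^5=cr^2\ge cH^2$, and hence $\E V^2\le(\E V)^2+H^2\E V\le C(\E V)^2$. H\"older's inequality gives
$$
\E\sqrt V\ge(\E V)^{3/2}(\E V^2)^{-1/2}\ge cr .
$$
All constants are absolute, so (\ref{eq:path}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}(b)]
First, we check that $m=m_*$ is a regular effect measure for $\kappa\ge1$. We have $\xi=\sin t$ and $\eta=\sin h$, so $m$ is odd in $h$, and
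$$
m_t=4\xi\eta(\xi^2+\kappa^2\eta^2)\cos t,\qquad m_h=(\xi^2+\kappa^2\eta^2)(\xi^2+5\kappa^2\eta^2)\cos h .
$$
Since $|\cos t|<\cos h$, we get $|m_t|\le(2/\sqrt5)m_h$. Therefore $m_y=(m_t+m_h)/\{2\sigma(y)\}$ lies between constant multiples of $\xi^4\cos h/\sigma(y)$, where $\cos h=\sqrt{xy}+\sqrt{(1-x)(1-y)}$. Each factor changes by a bounded ratio when $y$ moves by at most $y(1-y)/2$. This proves regularity.

Second, we show that $L(r^5)\le\ell-cr^3$ for every positive value $r^5$ of $m$. Define the positive decreasing function $F$ by $F(v)\{v^2+\kappa^2F(v)^2\}^2=1$, and let $v_0=(1+\kappa^2)^{-2/5}$, so that $F(v_0)=v_0$. The contour $m=r^5$ is $\eta=rF(\xi/r)$ for $rv_0<\xi\le1$. The elasticity
$$
e(v)=-\frac{vF'(v)}{F(v)}=\frac{4v^2}{v^2+5\kappa^2F(v)^2}
$$
increases from $e(v_0)<1$ to $4$. Along the contour, $h'=F'\cos t/\cos h$ and $w/\cos^2h\le\xi^2$. Therefore
$$
w\sqrt{1+h'^2}\le\xi^2-\eta^2+\tfrac12\xi^2F'^2\cos^2t .
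$$
Use (\ref{eq:th}), the symmetry about $t=\pi/2$, and $\dd t\ge\dd\xi\ge\cos^2t\dd t$ on $(0,\pi/2)$. This gives
$$
\sqrt2\,\{\ell-L(r^5)\}\ge r^3G(1/r),\qquad G(u)=\frac{v_0^3}{3}+\int_{v_0}^uF^2\Big(1-\frac{e^2}{2}\Big)\dd v .
$$
The function $G$ is positive at $v_0$, increases, and then decreases. So it suffices to prove $G(\infty)>0$. From $(vF^2)'=F^2(1-2e)$ and $F\le v^{-4}$,
$$
G(\infty)=-\frac23v_0^3+\frac12\int_{v_0}^\infty F^2e(4-e)\dd v .
$$
If $F_1$ is the function for $\kappa=1$, then $F(v)=\kappa^{-4/5}F_1(\kappa^{-1/5}v)$. The integrand is positive, so the last integral is at least $c\kappa^{-7/5}$, with $c$ independent of $\kappa$. Since $v_0^3\le\kappa^{-12/5}$, we have $G(\infty)>0$ for large $\kappa$. Fix such a $\kappa$.

Third, $|m|\le r^5$ implies $|h|\le(\pi/2)\min(\xi,r^5\xi^{-4})$. Since $\dd x\dd y=(w/2)\dd t\dd h$,
$$
\pr(|\Theta|\le r^5)\le C\int_0^\pi\xi^2\min(\xi,r^5\xi^{-4})\dd t\le Cr^4 .
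$$
The function $L$ is even, so (\ref{eq:sand}) gives
$$
W_K(m_*)\le K\ell^{K-1}\,\E\exp\{-c(K-1)|\Theta|^{3/5}\}\le CK\cdot K^{-4/3}\ell^K .
$$
Part (a) supplies the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}(c)]
Let $q(\theta)=\pr(\Theta>\theta)$. Among events of a given probability, an upper tail of $D$ maximizes the integral of $D$; this is the Neyman--Pearson argument. By Lemma \ref{lem:U}, $0\le A(\theta)+B(\theta)\le\Lambda\{q(\theta)\}$, with equality on the right for $m_\tau$. Since $q(\Theta)$ is uniform,
$$
U_K(m)\le U_K(m_\tau)=K\int_0^1\Lambda(q)^{K-1}\dd q .
$$
Now apply (\ref{eq:WU}) and Lemma \ref{lem:stair}.

The variable $D$ is symmetric with a continuous positive density, and $\Lambda'(q)$ is its upper $q$ quantile. So $\Lambda$ has a unique maximum at $1/2$, with negative second derivative. The maximum is $A(0)+B(0)=2\int_0^1\sigma=\pi/4=\sqrt2\,\ell$. Laplace's method gives the stated order.
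\end{proof}

\section{Computing $W_K(\RD)$, $W_K(\RR)$ and $W_K(\OR)$}

This section proves Theorem \ref{thm:three}. Constants may depend on $\omega$. For every measure, $L(0)=\sqrt2\int_0^1\sigma=\ell$. Let $J(\theta)=\int_{\Gamma_\theta}s^{-1}\dd\mu_\theta$. If the $z_k$ are independent with law $s\dd\mu_\theta/L(\theta)$, then
\begin{equation}\label{eq:lln}
W_K=\sqrt K\int L(\theta)^K\,b_K(\theta)\dd\theta,\qquad b_K(\theta)=\E\Big(\frac1K\sum_ks_k^{-2}\Big)^{1/2}\le\Big\{\frac{J(\theta)}{L(\theta)}\Big\}^{1/2},
\end{equation}
where the inequality is Jensen's.

\paragraph{The risk difference.}
For $\theta>0$, put $u=x+\bar\omega\theta$, which ranges over $(\bar\omega\theta,\,1-\omega\theta)$. Then $\dd\mu_\theta=\dd u$ and
$$
s^2=2\{u(1-u)-\omega\bar\omega\theta^2\}.
$$
For $\theta<0$, replace $\theta$ by $|\theta|$ and exchange $\omega$ and $\bar\omega$. Between the two roots of this quadratic, $s$ has integral $\ell(1-4\omega\bar\omega\theta^2)$ and $1/s$ has integral $\pi/\sqrt2$. The range of $u$ omits two end intervals, of lengths $\omega|\theta|+O(\theta^2)$ and $\bar\omega|\theta|+O(\theta^2)$. Hence $L(\theta)\le\ell(1-4\omega\bar\omega\theta^2)$, and $J$ is bounded and continuous at zero, with $J(0)/\ell=4$. Moreover,
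\begin{equation}\label{eq:cusp}
L(\theta)=\ell-c_0|\theta|^{3/2}+O(\theta^2),
\end{equation}
where $c_0=(2\sqrt2/3)(\omega^{3/2}+\bar\omega^{3/2})$.

As $K\to\infty$ and $\theta\to0$ jointly, $b_K(\theta)\to\{J(0)/\ell\}^{1/2}$. The upper bound is in (\ref{eq:lln}). For the lower bound, truncate $s^{-2}$ at a level $T$. The truncated average has variance at most $T^2/K$, and its mean is continuous at $\theta=0$. Then let $T\to\infty$.

Substitute $\theta=K^{-2/3}v$ in (\ref{eq:lln}). Since $L(\theta)\le\ell-c|\theta|^{3/2}$ for $|\theta|<1$ and $J$ is bounded, dominated convergence gives
\begin{equation}\label{eq:lap}
W_K\sim2\,\Gamma(5/3)\,\{J(0)/\ell\}^{1/2}(\ell/c_0)^{2/3}\,K^{-1/6}\ell^K .
\end{equation}

\paragraph{The odds ratio.}
Let $f$ be the logistic density, $t=\logit x$ and $f_\theta(t)=f(t+\theta)$. Then $\dd\mu_\theta=ff_\theta\dd t$ and $s^2=2\omega/f+2\bar\omega/f_\theta\ge8$, so
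$$
L(\theta)=\int\{2ff_\theta(\omega f_\theta+\bar\omega f)\}^{1/2}\dd t .
$$
Since $\int f^{3/2}=\pi/8$, the Cauchy--Schwarz and H\"older inequalities give
\begin{align*}
L(\theta)^2&\le\int(ff_\theta)^{3/4}\dd t\int2(ff_\theta)^{1/4}(\omega f_\theta+\bar\omega f)\dd t\\
&\le\frac\pi4\int(ff_\theta)^{3/4}\dd t=\ell^2-\frac\pi8\int(f^{3/4}-f_\theta^{3/4})^2\dd t .
\end{align*}
Thus $L^2$ is integrable and $L(\theta)\le\ell-c\min(\theta^2,1)$. As $b_K\le8^{-1/2}$, (\ref{eq:lln}) gives $W_K(\OR)\le C\ell^K$.

Because $|f'|,|f''|\le Cf$, the function $L$ is twice continuously differentiable. Its maximum is at zero, so $L(\theta)\ge\ell-C\theta^2$ near zero. The density $\int ff_\theta\dd t$ of $\Theta$ is continuous and positive. Restricting the lower bound in (\ref{eq:sand}) to $|\Theta|\le K^{-1/2}$ gives $W_K(\OR)\ge c\,\ell^K$.

\paragraph{The risk ratio.}
For $\theta\le0$, put $r=e^\theta$ and $\beta=\omega+\bar\omega/r\ge1$. The contour is $y=rx$, with $\dd\mu_\theta=y\dd x$ and $sy=\sqrt2\,r\sqrt{x(\beta-x)}$. Therefore
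$$
L(\theta)=\sqrt2\,r\int_0^1\sqrt{x(\beta-x)}\dd x,\qquad J(\theta)=\frac r{\sqrt2}\int_0^1\frac{x^2\dd x}{\sqrt{x(\beta-x)}} .
$$
Extending the first integral to $(0,\beta)$ would give $\ell r\beta^2$. Subtracting the part over $(1,\beta)$, we obtain
\begin{equation}\label{eq:rr}
L(\theta)=\ell+\ell(\bar\omega-\omega)|\theta|-\frac{2\sqrt2}{3}\,\bar\omega^{3/2}|\theta|^{3/2}+O(\theta^2).
\end{equation}
For $\theta>0$, the same formulas hold with $r=e^{-\theta}$ and with $\omega$ and $\bar\omega$ exchanged.

If $\omega\ne1/2$, the linear term is positive on one side of zero. So $L\ge\ell_1$ on some interval, for a constant $\ell_1>\ell$. By (\ref{eq:sand}), $W_K(\RR)\ge c\,\ell_1^K$. This proves part (b).

If $\omega=1/2$, then (\ref{eq:rr}) is (\ref{eq:cusp}) with $c_0=1/3$. The function $J$ is continuous, with $J(\theta)\le J(0)e^{-|\theta|}$ and $J(0)/\ell=3/2$. By the Cauchy--Schwarz inequality,
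$$
L(\theta)^2\le\int_0^1\sigma(x)\dd x\int_0^1\frac{r(1+r)x-2r^2x^2}{\sigma(x)}\dd x=\ell^2\{1-(1-r)^2\}.
$$
The range $|\theta|\ge1$ therefore makes an exponentially negligible contribution to (\ref{eq:lln}), and the derivation of (\ref{eq:lap}) applies to the rest. For the risk difference with $\omega=1/2$, we have $c_0=2/3$ and $J(0)/\ell=4$. Hence
$$
\frac{W_K(\RR)}{W_K(\RD)}\to\Big(\frac{3/2}{4}\Big)^{1/2}2^{2/3}=\Big(\frac{27}{32}\Big)^{1/6},
$$
which proves part (a). \qed

\end{document}
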